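\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\fr}{frac}
\DeclareMathOperator{\E}{E}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On the depth of higher-rank cutting planes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The depth of a cutting plane, defined by Poirrier and Yu, measures how far from the boundary of the relaxation it can remove a point. For a full-dimensional relaxation, a split cut has depth at most one. We ask how depth accumulates when cuts are applied in rounds. We show that the $k$th split closure has depth at most $\sqrt{k}$ in every dimension, and that this is tight for every $k$, already for Chvátal--Gomory cuts. For $k$ rounds of $t$-branch split cuts or $t$-dimensional lattice cuts, the largest possible depth lies between $\frac12\sqrt{k(t+2)}$ and $\frac12\sqrt{k(t+40)}$. We also show that the number of split cuts needed to reach a given depth is exponential in the square of that depth. As a consequence of these results, linear programming yields a lower bound on the split rank of any given cut.
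\end{abstract}

\section{Introduction}

Since the work of Gomory~\cite{Gomory58} and Chvátal~\cite{Chvatal73}, cutting planes have been generated in rounds, the cuts of one round being derived from those of the previous ones. The main example is the split cuts of Cook, Kannan and Schrijver~\cite{CKS90}. Given a convex set $P\subseteq\R^n$ and $(\pi,\pi_0)\in\Z^n\times\Z$, these are the inequalities satisfied by all points of $P$ that obey the disjunction ``$\pi^Tx\le\pi_0$ or $\pi^Tx\ge\pi_0+1$''. Adding all split cuts, $k$ times in succession, gives the $k$th split closure $P^k$. The split rank of an inequality is the first $k$ for which it is valid for $P^k$. Stronger families arise from imposing $t$ disjunctions at once, which gives the $t$-branch split cuts of Li and Richard~\cite{LR08}, or from requiring $t$ integer linear forms to take integer values, which gives the $t$-dimensional lattice cuts studied by Dash, Günlük and Morán~\cite{DGM20}.

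Rank records the effort spent on deriving a cut. Poirrier and Yu~\cite{PY19} proposed to record its geometric effect instead. They define the \emph{depth} of a cut as the largest distance from a point that it removes to the boundary of $P$. For a polyhedron, depth can be computed by linear programming. When $P$ is full-dimensional, they prove that a split cut has depth at most $1/\norm{\pi}\le1$, while the largest depth of an integer hull is of order $\sqrt n$.

This leaves open the relation between the two measures: \emph{how deep can a cut of rank $k$ be?} Iterating the bound for one round gives $k$. The bound for the integer hull does not improve on this when $n$ is large and $k$ is small, which is the situation in a solver. To our knowledge, the question has not been considered before.

An upper bound on depth says that certain points survive many rounds, so the closest earlier work concerns lower bounds on rank. Much of it follows half-integral points. Chvátal, Cook and Hartmann~\cite{CCH89} showed that such a point survives a round of Chvátal--Gomory cuts if it stays in $P$ whenever one coordinate is rounded. Cornuéjols and Li~\cite{CL02} proved the same for split cuts. Dash and Dubey~\cite{DD21} extended it to $t$-dimensional lattice cuts, with up to $t$ coordinates rounded. In our terms, their argument shows that a half-integral point of depth more than $\frac12\sqrt{kt}$ survives $k$ rounds. It relies on linear algebra modulo two, and we will see that its conclusion is false for general points.

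Other bounds on rank involve different parameters. For packing sets, Bodur, Del Pia, Dey and Molinaro~\cite{BDDM19} bound the split rank and the multi-branch split rank from below in terms of the logarithm of the integrality gap. In the opposite direction, Bhardwaj and Narayanan~\cite{BN26} recently bounded the split rank of a rational pure-integer polyhedron by a polynomial in its encoding length.

We answer the question exactly for split cuts, and up to an additive constant in $t$ for the stronger families. In Section~\ref{sect:depth}, we recall the definitions and derive the linear bound. In Section~\ref{sect:bounds}, we show that $P^k$ has depth at most $\sqrt k$, and that $k$ rounds of $t$-dimensional lattice cuts have depth at most $\frac12\sqrt{k(t+40)}$. The latter gives an a priori bound for a family beyond split cuts, something that was asked for in~\cite{PY19}. We then construct polytopes on which $k$ rounds of $t$-branch split cuts come arbitrarily close to depth $\frac12\sqrt{k(t+2+1/t)}$, which is $\sqrt k$ for $t=1$. Half-integral points thus give the wrong answer by a factor of two for split cuts, but the right leading term for large $t$. The same construction shows that the advantage of disjunctions with small $\norm\pi$ fades after about $\norm\pi^2$ rounds. We also bound depth in terms of the number of cuts. In Section~\ref{sect:algo}, we turn these results into computable lower bounds on rank, which remain meaningful for 0--1 problems. Section~\ref{sect:conclusion} lists some open questions.

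\section{Depth and rank}
\label{sect:depth}

We write $\norm{\cdot}$ for the Euclidean norm, $B(x,r)$ for the closed Euclidean ball, and $\fr(s):=s-\lfloor s\rfloor$. A \emph{unit cube} is an integer translate of $[0,1]^n$.

\begin{definition}[\cite{PY19}]
Let $P\subseteq\R^n$ be convex. For $x\in P$ and $S\subseteq P$, let
\begin{align*}
\depth_P(x)&:=\sup\{r\ge0 : B(x,r)\cap\aff(P)\subseteq P\},\\
\depth_P(S)&:=\sup\{\depth_P(x): x\in P\setminus S\},
\end{align*}
with $\depth_P(P):=0$. The depth of an inequality is that of the set of points of $P$ that satisfy it.
\end{definition}

\begin{definition}
For $\Pi\in\Z^{t\times n}$, let $G_\Pi:=\{x\in\R^n:\Pi x\in\Z^t\}$. The $t$-dimensional lattice closures of $P$ are $P_t^0:=P$ and
\[
P_t^{k}:=\bigcap_{\Pi\in\Z^{t\times n}}\conv\left(P_t^{k-1}\cap G_\Pi\right).
\]
We denote by $D(k,t)$ the supremum of $\depth_P(P_t^k)$ over all $n$ and all full-dimensional convex sets $P\subseteq\R^n$.
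\end{definition}

For $t=1$ we write $G_\pi$. A segment that joins the two sides of a split disjunction crosses both of its hyperplanes, so $P_1^k=P^k$. Every $t$-branch split cut is valid for $P\cap G_\Pi$ for a suitable $\Pi$, and so is every intersection cut from a lattice-free set in $t$ integer variables. Upper bounds on $D(k,t)$ therefore apply to these families. They also apply when some variables are continuous, since this only restricts the choice of $\Pi$.

To show that a point survives $k$ rounds, we use the usual induction behind lower bounds on rank~\cite{CCH89}.

\begin{lemma}
\label{lemma:chain}
Let $X_0,\dots,X_k\subseteq\R^n$ satisfy $X_j\subseteq\conv(X_{j+1}\cap G_\Pi)$ for all $j<k$ and all $\Pi\in\Z^{t\times n}$. If $X_k\subseteq P$, then $X_0\subseteq P_t^k$. The same holds if $\Pi$ is restricted to a subfamily, both in the hypothesis and in the closures.
\end{lemma}
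\begin{proof}
By induction on $j$, we have $X_{k-j}\subseteq P_t^j$.
\end{proof}

Choosing balls for the sets $X_j$ amounts to iterating~\cite[Corollary~3]{PY19}, and gives a first bound.

\begin{proposition}
\label{prop:linear}
Let $P$ be convex and full-dimensional. The set obtained from $P$ by $k$ rounds of split cuts with $\norm\pi\ge\rho>0$ has depth at most $k/\rho$. In particular, $D(k,1)\le k$.
\end{proposition}
\begin{proof}
Let $\depth_P(y)>k/\rho$. Every line with direction $\pi$ meets $G_\pi$ at intervals of length $1/\norm\pi$, so Lemma~\ref{lemma:chain} applies to $X_j:=B(y,j/\rho)$.
\end{proof}

\section{Bounds on the depth of closures}
\label{sect:bounds}

\subsection{Split cuts}

Proposition~\ref{prop:linear} lets all $k$ steps point in the same direction. We improve on it by never leaving the unit cube in which we start. The direction that makes this possible comes from the function that defines Gomory's mixed-integer cut~\cite{Gomory60}.

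\begin{lemma}
\label{lemma:segment}
Let $Q$ be a unit cube, $x\in Q$ and $\pi\in\Z^n$. Then $x$ lies on a segment of $L^1$ length at most one whose endpoints belong to $Q\cap G_\pi$.
\end{lemma}
\begin{proof}
After an integer translation and reflections $x_i\mapsto1-x_i$, we have $Q=[0,1]^n$ and $\pi\ge0$. Let $f:=\fr(\pi^Tx)$. We may assume that $f>0$. Define $\gamma_i:=0$ if $\pi_i=0$, and
\[
\gamma_i:=\min\left\{\frac{x_i}{f},\ \frac{1-x_i}{1-f}\right\}\quad\text{otherwise.}
\]
Then $\pi^T\gamma=\alpha/f+\beta/(1-f)$, where
\[
\alpha:=\sum_{i:\,x_i\le f}\pi_ix_i\ge0,\qquad \beta:=\sum_{i:\,x_i>f}\pi_i(1-x_i)\ge0 .
\]
Since $\alpha-\beta\in f+\Z$, we have $\alpha\ge f$ or $\beta\ge1-f$, so $\pi^T\gamma\ge1$. The vector $d:=\gamma/\pi^T\gamma$ thus satisfies $0\le d\le\gamma$ and $\pi^Td=1$. It follows that $x-fd$ and $x+(1-f)d$ belong to $Q\cap G_\pi$. Finally, $\pi_i\ge1$ on the support of $d$, so $\norm d_1\le\pi^Td=1$.
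\end{proof}

\begin{theorem}
\label{thm:split}
For every full-dimensional convex set $P$, we have $\depth_P(P^k)\le\sqrt k$.
\end{theorem}
\begin{proof}
Let $\depth_P(y)>\sqrt k$, let $Q$ be a unit cube containing $y$, and let $X_j:=\{z\in Q:\norm{z-y}_1\le j\}$. By Lemma~\ref{lemma:segment}, $X_j\subseteq\conv(X_{j+1}\cap G_\pi)$ for all $\pi$. Every $z\in X_k$ satisfies
\[
\norm{z-y}^2\le\norm{z-y}_\infty\norm{z-y}_1\le k,
\]
so $X_k\subseteq P$. Lemma~\ref{lemma:chain} gives $y\in P^k$.
\end{proof}

\subsection{Lattice cuts}

The above argument extends to every $t$ by means of a result that Paat, Weismantel and Weltge~\cite[Lemma~1]{PWW20} derived from a zero-sum theorem of Olson. It states that if $\Pi\in\Z^{t\times n}$, $\alpha\in\R^n_+$ and $\norm\alpha_1\ge t$, then there is a nonzero $\beta\in G_\Pi$ with $0\le\beta\le\alpha$.

\begin{proposition}
\label{prop:cube}
Let $Q$ be a unit cube and $y\in Q$. If the convex set $P$ contains $\{z\in Q:\norm{z-y}_1\le kt\}$, then $y\in P_t^k$. In particular, $D(k,t)\le\sqrt{kt}$.
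\end{proposition}
\begin{proof}
We show that every $x\in Q$ is in the convex hull of the compact set $\{z\in Q\cap G_\Pi:\norm{z-x}_1\le t\}$. The claim then follows as in Theorem~\ref{thm:split}. By separation, it suffices to find, for each $c\in\R^n$, a point $z$ of this set with $c^Tz\ge c^Tx$. We may assume that $Q=[0,1]^n$ and $c\ge0$. The set $\{z\in G_\Pi:x\le z\le\one\}$ is compact and contains $\one$. Let $z$ minimize $\one^Tz$ over it. Then $c^Tz\ge c^Tx$. If $\norm{z-x}_1\ge t$, the quoted result with $\alpha=z-x$ would give a better point $z-\beta$.
\end{proof}

For large $t$, this bound is too large by a factor of almost two. To see what should be expected, observe that we can reach $G_\Pi$ by moving only the coordinates in a column basis of $\Pi$, and that each of these moves matters only modulo one. Choosing between the upward and the downward move at random, with mean zero, increases $\norm{x-y}^2$ by at most $t/4$ on average. However, Lemma~\ref{lemma:chain} needs a bound on every point of the convex combination. The next lemma provides one, using the idea of pipage rounding~\cite{AS04}.

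\begin{lemma}
\label{lemma:select}
Let $q(z):=\sum_i\lambda_i(z_i-y_i)^2$ with $\lambda\ge0$. Let $d^1,\dots,d^m\in\R^n$ have pairwise disjoint supports, and let $f\in[0,1]^m$. Every $x\in\R^n$ is a convex combination of points $z=x+\sum_j(\varepsilon_j-f_j)d^j$, with $\varepsilon\in\{0,1\}^m$, that satisfy
\begin{equation}
\label{eq:select}
q(z)\le q(x)+\sum_jf_j(1-f_j)\sum_i\lambda_i(d_i^j)^2+\max_j\sum_i\lambda_i|d_i^j|\left(2|x_i-y_i|+|d_i^j|\right).
\end{equation}
The maximum is read as zero if $m=0$.
\end{lemma}
\begin{proof}
For $\varepsilon_j\in\{0,1\}$, we have $(\varepsilon_j-f_j)^2=f_j(1-f_j)+(1-2f_j)(\varepsilon_j-f_j)$. As the supports are disjoint, $q(z)$ equals the first two terms on the right of~\eqref{eq:select} plus $g^T(\varepsilon-f)$, where
\[
g_j:=\sum_i\lambda_id_i^j\left(2(x_i-y_i)+(1-2f_j)d_i^j\right).
\]
The point $f$ is a convex combination of vertices of $\{\varepsilon\in[0,1]^m:g^T(\varepsilon-f)=0\}$. Each such vertex lies on an edge of $[0,1]^m$, and both endpoints of that edge satisfy $g^T(\varepsilon-f)\le\norm g_\infty$. Finally, $\norm g_\infty$ is at most the last term of~\eqref{eq:select}.
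\end{proof}

The last term of~\eqref{eq:select} is bounded only as long as no coordinate that we move has drifted far from $y_i$. We will therefore round drifting coordinates to integers, after which they never have to move again. Each rounding costs up to $\frac14$, which must be saved elsewhere. The savings come from linear dependencies among the columns of $\Pi$. The following lemma will show that a dependency among three or more columns lowers the cost per unit of rank from $\frac14$ to $\frac29$. Let $\varphi(s):=\fr(s)(1-\fr(s))$.

\begin{lemma}
\label{lemma:circuit}
Let $\nu\ge3$, let $h\in\R^\nu$, and let $u\in\Z^\nu$ have no zero entry. There exists $s\in\R$ such that
\[
\sum_{i=1}^\nu\varphi(h_i+su_i)\le\frac{\nu^2-1}{6\nu}\le\frac29(\nu-1).
\]
\end{lemma}
\begin{proof}
The sum is a continuous function of $s\in\R/\Z$, with mean $\nu/6$. Let $\mu$ be its minimum. The points where some $h_i+su_i$ is an integer cut $\R/\Z$ into at most $\norm u_1$ arcs, of lengths $\ell_1,\ell_2,\dots$ On the $j$th arc, the sum is a quadratic polynomial with leading coefficient $-\norm u^2$, so its integral there is at least $\mu\ell_j+\norm u^2\ell_j^3/6$. By convexity and the Cauchy--Schwarz inequality,
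\[
\sum_j\ell_j^3\ge\frac1{\norm u_1^2}\ge\frac1{\nu\norm u^2}.
\]
Hence $\nu/6\ge\mu+1/(6\nu)$, which is the first inequality. The second holds because $(\nu+1)/(6\nu)\le2/9$ for $\nu\ge3$.
\end{proof}

We store the savings by giving weight $\frac98=\frac14/\frac29$ to the coordinates that have not been rounded yet. Fix $y\in\R^n$. For $I\subseteq\{1,\dots,n\}$, let
\[
q_I(x):=\sum_{i\in I}(x_i-y_i)^2+\frac98\sum_{i\notin I}(x_i-y_i)^2 .
\]
We call $(x,I)$ \emph{admissible} if $x_i\in\Z$ for $i\in I$, and $|x_i-y_i|\le1+\sqrt2$ for $i\notin I$.

\begin{lemma}
\label{lemma:round}
Let $(x,I)$ be admissible and $\Pi\in\Z^{t\times n}$. There is a set $I'$ such that $x$ is a convex combination of points $z\in G_\Pi$ for which $(z,I')$ is admissible and
\[
q_{I'}(z)\le q_I(x)+\frac t4+10 .
\]
\end{lemma}
\begin{proof}
Partition the indices outside $I$ into $J:=\{i\notin I:|x_i-y_i|\le\sqrt2\}$ and the remaining set $F$. Let $\Pi_i$ be the $i$th column of $\Pi$. A \emph{circuit} is a minimal linearly dependent family of vectors.

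\emph{Step 1: sorting the columns.} Let $W_0:=\{0\}\subseteq\R^t$. As long as there is a set $C_j\subseteq J$ with $|C_j|\ge3$ whose columns form a circuit in $\R^t/W_{j-1}$, we let $W_j$ be the span of $W_{j-1}$ and these columns. The process ends with a rational subspace $W=W_m$. The elements of such a circuit are nonzero in $\R^t/W_{j-1}$, so the sets $C_j$ are disjoint. Moreover,
\[
\dim W=\sum_{j=1}^m(|C_j|-1).
\]
We partition $\{i\in J:\Pi_i\notin W\}$ into \emph{classes}, putting two indices in the same class if their columns are parallel in $\R^t/W$. The classes are disjoint from the sets $C_j$. Suppose that $p_1$ of them are singletons and $p_2$ are larger. One column from each class gives an independent family in $\R^t/W$, since otherwise there would be another circuit with at least three elements. Therefore,
\begin{equation}
\label{eq:rank}
p_1+p_2+\dim W\le t .
\end{equation}

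\emph{Step 2: the larger classes.} Let $E$ be a class with $|E|\ge2$. The image of $\Z^t$ in $\R^t/W$ is a lattice, so there are $v\in\Z^t$ and a vector $\pi\in\Z^n$ with support $E$ such that $\Pi_i\in\pi_iv+W$ for all $i\in E$. We associate with $E$ the direction $d:=\pi/\norm\pi^2$ and the number $\fr(\pi^Tx)$. Note that $\pi^Td=1$, $\norm d_1\le1$ and $\norm d^2\le\frac12$. Applied to $q_I$ and these $p_2$ directions and numbers, Lemma~\ref{lemma:select} expresses $x$ as a convex combination of points $x'$ with
\begin{equation}
\label{eq:step2}
q_I(x')\le q_I(x)+\frac{9}{64}p_2+\frac98\left(2\sqrt2+\frac12\right)\le q_I(x)+\frac{p_2}4+4 .
\end{equation}
Each $x'$ differs from $x$ only on the larger classes, by at most one in each coordinate. For each larger class $E$, we have $\pi^Tx'\in\Z$, hence $\sum_{i\in E}x_i'\Pi_i\in\Z^t+W$. From now on, we fix one such point $x'$.

\emph{Step 3: reaching $G_\Pi$.} Let $R$ be the union of $F$ and the singleton classes, and let $I':=I\cup R$. Set $f_i:=\fr(x'_i)$ for $i\in R$, and $f_i:=0$ otherwise. Then $\Pi(x'-f)\in\Z^t+W_m$. Indeed, the indices in $I'$ contribute integer vectors, the larger classes were treated in Step~2, and all other columns lie in $W$.

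For $j=m,\dots,1$, we now modify $f$ on $C_j$. Suppose that $\Pi(x'-f)\in\Z^t+W_j$. By definition of $W_j$, some $h$ supported on $C_j$ satisfies
\[
\Pi(x'-f-h)\in\Z^t+W_{j-1}.
\]
Since $C_j$ gives a circuit and $W_{j-1}$ is rational, there is $u\in\Z^n$ with support exactly $C_j$ such that $\Pi u\in W_{j-1}$. The displayed condition is preserved when we add to $h$ a real multiple of $u$ or an integer vector. By Lemma~\ref{lemma:circuit}, we can thus choose $h$ with entries in $[0,1)$ and $\sum_ih_i(1-h_i)\le\frac29(|C_j|-1)$. We add $h$ to $f$. At the end, writing $C:=C_1\cup\dots\cup C_m$, we have a vector $f\in[0,1)^n$ supported on $R\cup C$ such that
\[
x'-f\in G_\Pi\qquad\text{and}\qquad\sum_{i\in C}f_i(1-f_i)\le\frac29\dim W .
\]

\emph{Step 4: the cost.} We apply Lemma~\ref{lemma:select} to $q_{I'}$, the point $x'$, and the unit vectors $e_i$ and numbers $f_i$ for $i\in R\cup C$. The resulting points $z$ differ from $x'-f$ by integer vectors, so they belong to $G_\Pi$ and are integral on $I'$. An index outside $I'$ belongs to $J$, and its coordinate was moved at most once, by at most one. Hence $(z,I')$ is admissible.

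In~\eqref{eq:select}, the middle term is at most
\[
\frac{|R|}4+\frac98\cdot\frac29\dim W=\frac{|F|+p_1+\dim W}{4},
\]
and the last term is at most $\max\{3+2\sqrt2,\ \frac98(1+2\sqrt2)\}<6$. Furthermore, $(x'_i-y_i)^2>2$ for $i\in F$, so
\[
q_{I'}(x')=q_I(x')-\frac18\sum_{i\in R}(x'_i-y_i)^2\le q_I(x')-\frac{|F|}4 .
\]
Altogether, $q_{I'}(z)\le q_I(x')+\frac14(p_1+\dim W)+6$. The claim follows from~\eqref{eq:rank} and~\eqref{eq:step2}.
\end{proof}

\begin{theorem}
\label{thm:lattice}
For every full-dimensional convex set $P$, we have
\[
\depth_P(P_t^k)\le\tfrac12\sqrt{k(t+40)}.
\]
\end{theorem}
\begin{proof}
Let $y\in P$ have larger depth. Let $X_j$ be the set of points $x$ for which some pair $(x,I)$ is admissible and satisfies $q_I(x)\le j(t+40)/4$. Taking $I=\emptyset$ shows that $y\in X_0$. Since $\norm{x-y}^2\le q_I(x)$, we have $X_k\subseteq P$. Lemmas~\ref{lemma:round} and~\ref{lemma:chain} give $y\in P_t^k$.
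\end{proof}

Lower-dimensional sets are handled by a change of variables, as in~\cite[Corollary~1]{PY19}.

\begin{corollary}
Let $P$ be convex, with $\aff(P)=x^0+L\R^d$ for some $x^0\in\Z^n$ and $L\in\Z^{n\times d}$. If $\sigma$ is the largest singular value of $L$, then
\[
\depth_P(P_t^k)\le\sigma\min\left\{\sqrt{kt},\ \tfrac12\sqrt{k(t+40)}\right\}.
\]
\end{corollary}
\begin{proof}
The map $u\mapsto x^0+Lu$ sends $G_{\Pi L}$ into $G_\Pi$, and multiplies distances by at most $\sigma$. We construct the sets $X_j$ in $\R^d$ as above, and apply Lemma~\ref{lemma:chain} to their images.
\end{proof}

\subsection{Deep cuts of given rank}

We now turn to lower bounds. The deep point in~\cite[Theorem~2]{PY19} has one coordinate that is almost integral, and all others equal to $\frac12$. We want to use one such group of $t$ coordinates in each round. An almost integral coordinate is cheap to round, so we provide a very large supply of them, which makes it expensive to round them all. The parameter $N$ below is needed only for Corollary~\ref{cor:norm}, and can be set to one on a first reading.

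\begin{theorem}
\label{thm:lower}
Let $k,t,N$ be positive integers and let
\[
0<r<\frac{k(t+1)}{2\sqrt{kt+N-1}} .
\]
There are a full-dimensional rational polytope $P$ containing the origin, and an inequality of depth at least $r$ that is derived from $P$ in $k$ rounds of $t$-branch split cuts. If $t=1$, all cuts used are Chvátal--Gomory cuts $\pi^Tx\le\pi_0$ in which $\pi$ is a 0--1 vector with at least $N$ ones.
\end{theorem}
\begin{proof}
Choose $r'>r$ and $\eta>0$, then an integer $m$, such that
\begin{equation}
\label{eq:param}
(k+N-1)\eta+r'\sqrt{kt+N-1}<\frac{k(t+1)}2,\qquad (m-k-N)\eta^2>r'^2 .
\end{equation}
The variables are $x\in\R^m$ and $w=(w^1,\dots,w^k)$, with $w^j\in\R^{t-1}$. Let $y$ be the point with $x=\eta\one$ and $w=\frac12\one$. Take a rational polytope $K$ with $B(y,r)\subseteq K\subseteq B(y,r')$, and let $P:=\conv(K\cup\{0\})$. We write $x(S):=\sum_{i\in S}x_i$ and
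\[
\delta_p(w):=\sum_{j=1}^p\sum_{l=1}^{t-1}\max\{w^j_l-1,\ -w^j_l\}\qquad(0\le p\le k).
\]
For $1\le p\le k$, consider the conditions
\begin{align}
x(S)+\delta_p(w)&<p &&\text{for all $S$ with $|S|=p+N-1$,}\tag{$A_p$}\\
x(S)+\delta_{p-1}(w)&\le p-1 &&\text{for all $S$ with $|S|=p+N-1$.}\tag{$B_p$}
\end{align}

First, $(A_k)$ holds on $P$. Its left-hand side is convex and has Lipschitz constant $\sqrt{kt+N-1}$. It takes the value $(k+N-1)\eta-k(t-1)/2$ at $y$, so it is less than $k$ on $K$ by~\eqref{eq:param}. At the origin, it vanishes.

Second, if $(A_p)$ holds on the current polytope, then one round of cuts gives $(B_p)$. Indeed, expanding the maxima turns $(B_p)$ into finitely many inequalities $\pi^T(x,w)\le\pi_0$ with integer data. For one of them, consider the disjunction $(\pi,\pi_0)$ together with the $t-1$ disjunctions ``$w^p_l\le0$ or $w^p_l\ge1$''. A point that obeys the latter has $\delta_{p-1}(w)\le\delta_p(w)$, so $(A_p)$ gives $\pi^T(x,w)<\pi_0+1$. If it also obeys the former, then $\pi^T(x,w)\le\pi_0$. For $t=1$, this is the Chvátal--Gomory rounding of $x(S)<p$.

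Third, for $p\ge2$, every point of $P$ that satisfies $(B_p)$ also satisfies $(A_{p-1})$. Suppose instead that $x(S)+\delta_{p-1}(w)\ge p-1$ with $|S|=p+N-2$. Applying $(B_p)$ to $S\cup\{i\}$ gives $x_i\le0$ for every $i\notin S$. The point is not the origin, so it is a positive multiple of a point of $K$. That point of $K$ has at least $m-k-N$ nonpositive $x$-coordinates. By~\eqref{eq:param}, its distance to $y$ exceeds $r'$, a contradiction.

After $k$ rounds we thus obtain $(B_1)$, i.e., $x(S)\le0$ for $|S|=N$. This cuts off $y$, and $\depth_P(y)\ge r$.
\end{proof}

Taking $N=1$, and combining with Theorem~\ref{thm:split}, Proposition~\ref{prop:cube} and Theorem~\ref{thm:lattice}, we obtain the answer to our question.

\begin{corollary}
\label{cor:main}
For all $k,t\ge1$, we have $D(k,1)=\sqrt k$ and
\[
\frac k4\left(t+2+\frac1t\right)\ \le\ D(k,t)^2\ \le\ \frac k4\min\{4t,\ t+40\}.
\]
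The same holds for $t$-branch split closures and, when $t=1$, for Chvátal--Gomory closures.
\end{corollary}

Poirrier and Yu use their bound $1/\norm\pi$ to explain why disjunctions with small coefficients perform well. Proposition~\ref{prop:linear} and Theorems~\ref{thm:split} and~\ref{thm:lower} describe, within a factor of $\sqrt2$, what becomes of this effect over several rounds.

\begin{corollary}
\label{cor:norm}
Let $N$ be a positive integer. The supremum, over all full-dimensional convex sets, of the depth reached by $k$ rounds of split cuts with $\norm\pi^2\ge N$ lies between
\[
\frac{k}{\sqrt{k+N-1}}\qquad\text{and}\qquad\frac{k}{\sqrt{\max\{k,N\}}} .
\]
\end{corollary}

With such disjunctions, depth can therefore grow linearly for about $N$ rounds. As $k/N$ grows, they become asymptotically as deep as unrestricted ones.

\subsection{Number of cuts}

A closure may contain a huge number of cuts, whereas a solver adds only a few per round. We show that depth then grows much more slowly. The proof combines randomized rounding~\cite{RT87} with the familiar observation that a short derivation depends on few inequalities of $P$~\cite{CCH89,DT20}.

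\begin{proposition}
\label{prop:count}
Let $P$ be a full-dimensional polyhedron. Let $P'$ be obtained by adding $M\ge1$ inequalities one at a time, each being a split cut for the current polyhedron. Then
\[
\depth_P(P')\le1+\sqrt{\tfrac12\ln(32M)} .
\]
\end{proposition}
\begin{proof}
By Farkas' lemma, the validity of a cut on one side of its disjunction follows from the inequality defining that side, the earlier cuts, and a single inequality valid for $P$. Let $R\supseteq P$ be defined by the nontrivial ones among these $2M$ inequalities, written $a_j^Tx\le b_j$ with $\norm{a_j}=1$. By induction, all the cuts are valid for $R\cap\Z^n$.

Let $\depth_P(y)>1+\rho$ with $\rho>\sqrt{\frac12\ln(32M)}$. It suffices to find, for each $c$ with $\norm c_\infty=1$, a point $z\in R\cap\Z^n$ with $c^Tz\ge c^Ty$. Round each coordinate of $y$ up or down independently, obtaining a random vector $X$ with mean $y$. By Hoeffding's inequality, the probability that $a_j^T(X-y)>\rho$ for some $j$ is at most $2Me^{-2\rho^2}<\frac1{16}$.

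Let $Z:=c^T(X-y)$ have variance $\sigma^2$. A standard moment argument shows that $\Pr[Z\ge-1]\ge\frac1{16}$. If $\sigma\le1$, then $\Pr[Z<-1]\le\frac12\E|Z|\le\frac12$. If $\sigma>1$, then $\E Z^4\le3\sigma^4+\sigma^2\le4\sigma^4$, so Hölder's inequality gives $\E|Z|\ge\sigma/2$. Hence $\sigma/4\le\E\max\{Z,0\}\le\sigma\sqrt{\Pr[Z>0]}$.

Some outcome thus has $Z\ge-1$ and $a_j^T(X-y)\le\rho$ for all $j$. We take $z:=X+c_ie_i$, where $|c_i|=1$. Then $c^Tz\ge c^Ty$ and $a_j^Tz\le a_j^Ty+\rho+1\le b_j$.
\end{proof}

The order of growth is correct, as shown by the cropped cube of~\cite{CCH89} without its bounds. Let $P:=\{x\in\R^n:\sum_{i\le n}|x_i-\frac12|\le\frac{n-1}2\}$ with $n\ge2$. From $\sum_{i\le p}|x_i-\frac12|\le\frac{p-1}2$, the disjunction on $x_p$ gives the same constraint for $p-1$ using $2^{p-1}$ cuts. In total, $2^n-1$ cuts remove all of $P$, including its center, which has depth $(n-1)/(2\sqrt n)$.

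\section{Computing lower bounds on the rank}
\label{sect:algo}

By Theorem~\ref{thm:split}, the split rank of a cut for a full-dimensional polyhedron is at least the square of its depth. By Theorem~\ref{thm:lower}, this cannot be improved. The linear program of~\cite[Section~4]{PY19}, which computes the depth of a cut, therefore also certifies a lower bound on its rank.

For 0--1 problems this certificate is of little use, since no point of a full-dimensional subset of $[0,1]^n$ has depth above $\frac12$. However, Proposition~\ref{prop:cube} only involves points of one unit cube, so the distance to the variable bounds can be ignored. Consider
\[
P=\{x\in\R^n: Ax\le b,\ \ell\le x\le u\},
\]
where the bounds $\ell_i<u_i$ are integer or infinite. Let $\tau_i(s)$ be the sum of the $\min\{s,n\}$ largest absolute values in the $i$th row $a^i$ of $A$.

\begin{proposition}
\label{prop:inner}
For all $k,t\ge1$,
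\[
\{x\in\R^n: Ax\le b-\tau(kt),\ \ell\le x\le u\}\subseteq P_t^k .
\]
\end{proposition}
\begin{proof}
Let $y$ belong to the set on the left, and choose a unit cube $Q\ni y$ within the bounds. If $z\in Q$ and $\norm{z-y}_1\le kt$, then also $\norm{z-y}_\infty\le1$, so ${a^i}^T(z-y)\le\tau_i(kt)$ for all $i$. Hence $z\in P$, and Proposition~\ref{prop:cube} applies.
\end{proof}

In particular, a cut $\alpha^Tx\ge\beta$ has split rank larger than $k$ whenever
\[
\min\{\alpha^Tx: Ax\le b-\tau(k),\ \ell\le x\le u\}<\beta .
\]
This linear program has the original constraint matrix, whatever the value of $k$. Since $\tau_i(k)\le\sqrt k\,\norm{a^i}$, the test succeeds for every cut of depth more than $\sqrt k$ when $P$ is full-dimensional. On the cropped cube, whose split rank is $n$~\cite{CL02}, it certifies a rank of at least $n/2$.

\section{Conclusion}
\label{sect:conclusion}

In the worst case, each round of cuts adds a bounded amount to the \emph{square} of the depth that can be reached. On average over the rounds, this amount is exactly one for split cuts, and $t/4+O(1)$ for $t$-branch split cuts and $t$-dimensional lattice cuts. Several questions remain.

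For $t\ge2$, Corollary~\ref{cor:main} does not determine $D(k,t)$ exactly. The constant $40$ comes from the two uses of Lemma~\ref{lemma:select}, and we have not tried to optimize it. The lower bound is not exact for $k=1$, since~\cite[Theorem~2]{PY19} gives $D(1,t)^2\ge(t+3)/4$. We nevertheless conjecture that $D(k,t)^2/k$ tends to $(t+1)^2/(4t)$ as $k\to\infty$.

To reach depth $(1-\varepsilon)\sqrt k$, our construction uses dimension of order $k/\varepsilon^2$. It would be interesting to know the largest depth of the $k$th split closure when $k$ is a fixed fraction of $n$, where Theorem~\ref{thm:split} and the bounds on the integer hull have the same order.

Finally, as $M$ grows, the largest depth reached by $M$ split cuts lies between $(\frac12-o(1))\sqrt{\log_2M}$ and $(0.589+o(1))\sqrt{\log_2M}$. The proof of Proposition~\ref{prop:count} uses very little of the structure of split disjunctions, so its constant may well be improvable.

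\end{document}
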